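# Exact Reserve Factors for Droop-Controlled BESSs with Power Limits: The Unified SoC Relative Variation Rate Is the Critical Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing a load in proportion to stored energy gives all battery energy storage systems (BESSs) the same relative variation rate of the State of Charge (SoC). They then empty together, provided that no inverter reaches its power limit. This paper determines what the rule guarantees when limits are present, for a lossless discharging network whose estimators and frequency loops have settled. The reserve factor of a scheme measures how many times more stored energy it needs than an ideal dispatcher, for the worst load.

Let each unsaturated BESS be loaded in proportion to the $\gamma$-th power of its time-to-go. Over networks whose initial times-to-go have spread $\Lambda$, the worst-case reserve factor is exactly $1/\phi$, where

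$$\int_\phi^1\frac{dv}{v^\gamma-v+\phi}=\ln\Lambda .$$

This factor has order $\Lambda^{1-\gamma}$ for $0\le\gamma<1$ and equals $1+\ln\Lambda$ for the unified rate $\gamma=1$. For $\gamma>1$ it stays below $\gamma^{\gamma/(\gamma-1)}/(\gamma-1)$. The lower bound holds for every dispatch whose loading ratios lie between 1 and the $\gamma$-th power of the time-to-go ratios, even if the load is known in advance. For the unified rate, the factor of each individual network is found in closed form. With $n\ge2$ BESSs and unrestricted spread, its worst-case loss of deliverable energy is exactly the fraction $(1-1/n)^n$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $E_i,\ C_i,\ r_i$ | SoC, energy capacity and power limit of BESS $i$ |
| $\tilde P_i,\ p_i$ | output power and loading $\tilde P_i/r_i$ |
| $x_i,\ \tau_i$ | time-to-go $C_iE_i/r_i$ and its initial value |
| $\Lambda$ | spread $\max_i\tau_i/\min_i\tau_i$ |
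| $K_k,\ M_k$ | $\sum_{i\le k}r_i$ and $\sum_{i>k}r_i\tau_i$ |
| $D,\ T$ | total load and time horizon |
| $\gamma,\ \rho$ | droop exponent and common multiplier |
| $\phi,\ R$ | energy fraction and reserve factor |

## 1 Introduction

Parallel BESSs are useful only if their stored energy can be delivered when it is demanded. A BESS that empties early takes its inverter out of service. The others may then be unable to meet the load, although they still hold energy. SoC-dependent power sharing is meant to prevent this.

Lu et al. (2014) made the droop gain inversely proportional to a power of the SoC. Xing et al. (2019) and Meng et al. (2021) gave distributed controllers that equalize the relative SoC variation rate. Zhang et al. (2026a), the starting point of this paper, build this rate into a dynamic frequency droop gain and supply asymptotic and finite-time estimators for it. Their aim is to use all the stored energy without exchanging power between BESSs. Related work adds privacy (Maithripala and Lin, 2025) and prescribed performance (Zhang et al., 2026b).

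However, these guarantees concern how closely the proportional allocation is tracked. The model of Zhang et al. (2026a) has no power limits, so it does not show what the allocation itself costs on real inverters.

Power limits are central to the literature on storage dispatch. Evans et al. (2017, 2019) proved that giving strict priority to the largest time-to-go is optimal for every load; see also Zachary et al. (2020). Evans et al. (2017) and Hanser (2026) compare this rule numerically with sharing by rated power. SoC-dependent droop laws lie between these two extremes, and no worst-case guarantee for them appears to be known. The contributions of this paper, in the settled and lossless model of Section 2, are as follows.

(i) A reserve guarantee is proved for every droop exponent, every network and every load profile (Theorem 1). The unified rate is the critical case: a reserve independent of the spread exists exactly when $\gamma>1$.

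(ii) A matching lower bound is proved for all dispatches with the same sensitivity to the time-to-go (Theorem 2). In particular, no communication, memory or load forecast can reduce the worst-case factor $1+\ln\Lambda$ while the unified rate is kept.

(iii) For the unified rate, the reserve factor of each network and the worst-case energy loss of $n$ BESSs are determined exactly (Theorems 3 and 4).

Section 2 gives the model and the problem. Section 3 proves the results, Section 4 evaluates them on examples, and Section 5 concludes.

## 2 The Description of the BESS Network and Problem Statement

### 2.1 Droop-controlled BESSs with power limits

BESS $i$ follows the droop relation $\omega_i=\omega_i^*-K_i^P\tilde P_i$. When the frequencies agree and the nominal frequencies agree, the outputs are proportional to $1/K_i^P$. Zhang et al. (2026a) take $K_i^P$ proportional to $E_a/(C_iE_i)$, where $E_a$ is the average SoC. This makes $\tilde P_i$ proportional to the stored energy $C_iE_i$. The feature added here is a limit $\tilde P_i\le r_i$.

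**Assumption 1.** The network is lossless, no BESS is charged, and the limits $r_i>0$ are constant. The estimators and frequency loops have settled, so power is allocated instantaneously. The load $D\ge0$ is bounded and measurable on $[0,T]$.

A *dispatch* is a measurable map $p:[0,T]\to[0,1]^n$ such that

$$\dot x_i=-p_i,\qquad x_i\ge0,\qquad \sum_i r_ip_i\le D. \tag{1}$$

It *serves* the load if the last relation is an equality. Relations involving $p$ are understood almost everywhere in time. Number the BESSs so that $\tau_1\ge\dots\ge\tau_n>0$, and put $\tau_{n+1}=0$. If limits are proportional to capacities, $\Lambda$ is the ratio of the highest initial SoC to the lowest.

### 2.2 Power allocation laws and their sensitivity

Fix $\gamma\ge0$ and take $K_i^P$ proportional to $1/(r_ix_i^\gamma)$. With the limiters, this gives

$$p_i=\min\{1,\rho x_i^\gamma\}\ \text{ if }x_i>0,\qquad p_i=0\ \text{ if }x_i=0. \tag{2}$$

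Here $\rho\ge0$ is the least multiplier for which the total output is $\tilde D=\min\{D,\sum_{i\in N}r_i\}$, and $N$ is the set of nonempty BESSs. Explicitly, for $N\ne\emptyset$,

$$\rho=\max_{S\subsetneq N}\frac{\tilde D-\sum_{i\in S}r_i}{\sum_{i\in N\setminus S}r_ix_i^\gamma}.$$

For fixed $N$ this is locally Lipschitz in $x$. The closed loop therefore has a unique solution, restarted at each of at most $n$ depletion times.

The exponent $\gamma=0$ is sharing by rated power, and $\gamma=1$ is the unified rate. If limits are proportional to capacities, (2) is power-of-SoC droop of the type used by Lu et al. (2014).

A dispatch has *sensitivity $\gamma$* if

$$p_i\le p_k\le (x_k/x_i)^\gamma\,p_i\qquad\text{whenever }0<x_i\le x_k. \tag{3}$$

Law (2) satisfies (3). So does $p_i=\min\{1,\rho\psi(x_i)\}$ whenever $\psi>0$ is nondecreasing and $\psi(x)/x^\gamma$ is nonincreasing. Condition (3) places no restriction on how the dispatch is computed.

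### 2.3 Objectives

For $0<\phi\le1$, call a load *$\phi$-feasible* if there are measurable $q_i:[0,T]\to[0,1]$ with

$$\sum_i r_iq_i=D,\qquad \int_0^Tq_i\,dt\le\phi\tau_i\quad\text{for all }i. \tag{4}$$

An ideal dispatcher serves such a load using at most the fraction $\phi$ of each stored energy. The *reserve factor* $R$ of a scheme on a network is defined by

$$1/R=\sup\{\phi\in(0,1]:\ \text{the scheme serves every }\phi\text{-feasible load, on every horizon}\}.$$

**Problem 1.** Under Assumption 1:

1. Find the worst-case reserve factor of (2) over networks of spread $\Lambda$.
2. Decide whether another scheme of sensitivity $\gamma$ can do better.
3. For $\gamma=1$, find the factor of each network and the largest possible loss of delivered energy.

## 3 Exact Limits of SoC-Dependent Power Allocation

### 3.1 The threshold function

With the convention $0^0=1$, define

$$\mu_\gamma=\max_{0\le v\le1}(v-v^\gamma),\qquad g(v)=v^\gamma-v+\phi,\qquad I(\phi)=\int_\phi^1\frac{dv}{g(v)}.$$

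Then $\mu_\gamma=0$ for $\gamma\le1$, and $\mu_\gamma=(\gamma-1)\gamma^{-\gamma/(\gamma-1)}$ for $\gamma>1$. For $\phi>\mu_\gamma$ we have $g\ge\phi-\mu_\gamma>0$ on $[0,1]$.

**Lemma 1.** *For each $\Lambda\ge1$, the equation $I(\phi)=\ln\Lambda$ has exactly one root $\phi_\gamma(\Lambda)\in(\mu_\gamma,1]$. The function $\Gamma_\gamma=1/\phi_\gamma$ is increasing, and:*

- *(a) $\Gamma_0(\Lambda)=\Lambda$, and $\Gamma_\gamma(\Lambda)=\Theta(\Lambda^{1-\gamma})$ as $\Lambda\to\infty$ for fixed $0<\gamma<1$;*
- *(b) $\Gamma_1(\Lambda)=1+\ln\Lambda$;*
- *(c) $\Gamma_\gamma(\Lambda)\uparrow\gamma^{\gamma/(\gamma-1)}/(\gamma-1)$ as $\Lambda\to\infty$ for $\gamma>1$.*

*Proof.* On $(\mu_\gamma,1]$ the function $I$ is continuous and strictly decreasing, with $I(1)=0$. At $\phi=\mu_\gamma$, the function $g$ vanishes at $v=1$ if $\gamma\le1$, and at $v=\gamma^{-1/(\gamma-1)}>\mu_\gamma$ if $\gamma>1$. It is smooth there, so $1/g$ is not integrable. By monotone convergence, $I(\phi)\to\infty$ as $\phi\downarrow\mu_\gamma$. This proves existence, uniqueness, monotonicity and (c).

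Direct integration gives $I=\ln(1/\phi)$ for $\gamma=0$ and $I=1/\phi-1$ for $\gamma=1$.

Let $0<\gamma<1$. On $[0,\frac12]$ we have $g\ge(1-2^{\gamma-1})v^\gamma$, so this interval contributes $O(1)$ to $I$. On $[\frac12,1]$, the difference $v^\gamma-v$ equals $(1-\gamma)(1-v)+O((1-v)^2)$ and is at least a positive multiple of $1-v$. Hence $1/g$ differs there from $1/((1-\gamma)(1-v)+\phi)$ by $O(1)$, uniformly in $\phi$. Thus $I(\phi)=(1-\gamma)^{-1}\ln(1/\phi)+O(1)$ as $\phi\to0$, which gives (a). ∎

**Lemma 2.** *A dispatch of sensitivity $\gamma$ keeps $x_1\ge\dots\ge x_n$ and $p_1\ge\dots\ge p_n$. BESSs with equal initial times-to-go keep equal times-to-go.*

*Proof.* If $x_i>x_k$, then $p_i\ge p_k$, either by (3) or because $x_k=0$. Hence $\max\{x_i-x_k,0\}$ is nonincreasing for every pair $i,k$. This gives both statements about $x$, and (3) then orders the loadings. ∎

### 3.2 A guarantee for every network and every load

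Consider law (2), put $p_0\equiv1$, and define

$$B_{ki}(t)=\int_0^t\mathbf 1\{p_k(s)=1\}\,p_i(s)\,ds,\qquad 0\le k<i\le n.$$

This is the time-to-go that BESS $i$ loses while BESS $k$ is saturated. In particular, $B_{0i}=\tau_i-x_i$.

The next lemma rests on the necessary half of the energy–power feasibility test of Evans et al. (2019) and Zachary et al. (2020).

**Lemma 3.** *Let the load be $\phi$-feasible. For each $t$ and each $0\le k<n$, some $i>k$ satisfies $B_{ki}(t)\le\phi\tau_i$.*

*Proof.* When $p_k=1$, BESSs $1,\dots,k$ are all saturated by Lemma 2. Then (1) and (4) give

$$\sum_{i>k}r_ip_i\le D-K_k\le\sum_{i>k}r_iq_i.$$

Integrating over these times yields $\sum_{i>k}r_iB_{ki}(t)\le\phi\sum_{i>k}r_i\tau_i$. ∎

Let $\Psi(x)=\int_1^xy^{-\gamma}dy$. While two nonempty BESSs are unsaturated, (2) keeps the difference of their $\Psi$-values constant. The following lemma extends this to any pattern of saturation.

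**Lemma 4.** *Suppose that no BESS is empty at time $t$. If $1\le k<i$ and $b\ge B_{ki}(t)$, then*

$$\Psi(x_k(t)+b)-\Psi(x_i(t)+b)\le\Psi(\tau_k)-\Psi(\tau_i). \tag{5}$$

*Proof.* For $0\le s\le t$, set

$$\beta(s)=b-B_{ki}(t)+B_{ki}(s)\ge0,\qquad F(s)=\Psi(x_k+\beta)-\Psi(x_i+\beta).$$

Since $y^{-\gamma}$ is nonincreasing, $F(0)\le\Psi(\tau_k)-\Psi(\tau_i)$. It remains to show $\dot F\le0$.

If $p_k=1$, then $\dot\beta=p_i$. So $x_i+\beta$ has derivative zero, and $x_k+\beta$ has derivative $p_i-1\le0$.

If $p_k<1$, both BESSs are unsaturated and $\dot\beta=0$. Because $x_i\le x_k$,

$$\dot F=\rho\left[\Big(\frac{x_i}{x_i+\beta}\Big)^{\gamma}-\Big(\frac{x_k}{x_k+\beta}\Big)^{\gamma}\right]\le0 .$$

Finally, $\beta(t)=b$, which gives (5). ∎

**Theorem 1.** *Let Assumption 1 hold, let $\gamma\ge0$, and let the network have spread $\Lambda$. If $\phi<\phi_\gamma(\Lambda)$, law (2) serves every $\phi$-feasible load and empties no BESS. Hence $R\le\Gamma_\gamma(\Lambda)$.*

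*Proof.* Increasing $\phi$ enlarges the set of loads, so we may assume $\mu_\gamma<\phi<\phi_\gamma(\Lambda)$. Then $I(\phi)>\ln\Lambda$. For $\sigma\in[\tau_n,\tau_1]$, the relation

$$\int_{v(\sigma)}^1\frac{dy}{g(y)}=\ln\frac{\tau_1}{\sigma}$$

therefore defines $v(\sigma)\in(\phi,1]$, and $\sigma v'=g(v)$. The function $\theta(\sigma)=\sigma v(\sigma)$ satisfies

$$\phi\sigma<\theta\le\sigma,\qquad \theta'=(\theta/\sigma)^\gamma+\phi,\qquad (\Psi\circ\theta)'=\sigma^{-\gamma}+\phi\theta^{-\gamma}. \tag{6}$$

Fix a time $t$ at which no BESS is empty. Call an index $i\ge1$ *good* if

$$x_i(t)+\phi\tau_i\ge\theta(\tau_i),$$

and call $0$ good as well. We show that every good index $k<n$ is followed by a larger good index. By Lemma 3, choose $i>k$ with $B_{ki}(t)\le\phi\tau_i$.

If $k=0$, then $x_i(t)+\phi\tau_i\ge\tau_i\ge\theta(\tau_i)$, so $i$ is good.

If $k\ge1$, put $w(\sigma)=\theta(\tau_k)-\phi(\tau_k-\sigma)$. Since $\theta'\ge\phi$, we have $w\ge\theta>0$ on $[\tau_i,\tau_k]$. Since $k$ is good, $x_k(t)+\phi\tau_i\ge w(\tau_i)$. Lemma 4 with $b=\phi\tau_i$, followed by (6), gives

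$$\begin{aligned}
\Psi(x_i(t)+\phi\tau_i)&\ge\Psi(w(\tau_i))-\int_{\tau_i}^{\tau_k}\sigma^{-\gamma}d\sigma\\
&=\Psi(\theta(\tau_k))-\int_{\tau_i}^{\tau_k}\big(\phi w^{-\gamma}+\sigma^{-\gamma}\big)d\sigma\\
&\ge\Psi(\theta(\tau_k))-\int_{\tau_i}^{\tau_k}\big(\phi\theta^{-\gamma}+\sigma^{-\gamma}\big)d\sigma=\Psi(\theta(\tau_i)).
\end{aligned}$$

As $\Psi$ is strictly increasing, $i$ is good.

It follows that $n$ is good, that is, $x_n(t)\ge\theta(\tau_n)-\phi\tau_n>0$. This bound does not depend on $t$. By continuity and Lemma 2, no BESS ever empties. Since (4) implies $D\le K_n$, the load is served. ∎

**Remark 1.** Exponents above 1 keep the two properties sought by Zhang et al. (2026a). No BESS is charged. Moreover, for $\gamma\ge1$ we have $\Psi(0^+)=-\infty$, so no BESS can empty before the others as long as none saturates.

### 3.3 A matching lower bound

The *staircase load* with fraction $\phi$ has $n$ consecutive stages. In stage $k$ it equals $K_k$ for a time $\phi(\tau_k-\tau_{k+1})$. It is $\phi$-feasible: run BESS $i$ at its limit in stages $i,\dots,n$. For $\phi=1$ it is the full-power output profile of the network, familiar from the energy–power test, arranged in increasing order.

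**Theorem 2.** *Let Assumption 1 hold, and let $\gamma\ge0$, $\Lambda>1$ and $\phi_\gamma(\Lambda)<\phi\le1$. There is a network of spread $\Lambda$ whose staircase load with fraction $\phi$ is served by no dispatch of sensitivity $\gamma$. The network may consist of identical BESSs that differ only in their initial SoCs.*

*Consequently, the supremum of the reserve factor of (2) over networks of spread $\Lambda$ is exactly $\Gamma_\gamma(\Lambda)$. No scheme of sensitivity $\gamma$ has a smaller supremum.*

*Proof.* For large $n$, set

$$\lambda=\Lambda^{-1/(n-1)},\qquad \tau_k=\lambda^{k-1},\qquad r_k=n^{n-k},\qquad \epsilon=\frac1{n-1}.$$

Suppose that a dispatch of sensitivity $\gamma$ serves the staircase load. Let $y_k$ be the value of $x_k$ at the start of stage $k$, and put $v_k=y_k/\tau_k\le1$. Then $v_1=1$. Stage $n$ requires $p_n=1$ for a time $\phi\tau_n$, so $v_n\ge\phi$. By Lemma 2, no BESS is empty before stage $n$.

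Fix $k<n$. Before stage $n$, condition (3) gives

$$\frac d{dt}\big[\Psi(x_k)-\Psi(x_{k+1})\big]=p_{k+1}x_{k+1}^{-\gamma}-p_kx_k^{-\gamma}\ge0 .$$

Hence $\int_{x_{k+1}}^{x_k}y^{-\gamma}dy\ge\int_{\tau_{k+1}}^{\tau_k}y^{-\gamma}dy$. Bounding the left integrand above and the right integrand below, we get

$$x_k-x_{k+1}\ge(\tau_k-\tau_{k+1})\,(x_{k+1}/\tau_k)^\gamma. \tag{7}$$

Since $\sum_{i>k}r_i<\epsilon r_k$, serving stage $k$ forces $p_k\ge1-\epsilon$. At the end of that stage, therefore,

$$x_k\le y_k-(1-\epsilon)\phi(\tau_k-\tau_{k+1}),\qquad x_{k+1}=y_{k+1}.$$

Substituting in (7) and dividing by $\tau_k$ yields

$$v_k-\lambda v_{k+1}\ge(1-\lambda)\big[(1-\epsilon)\phi+\lambda^\gamma v_{k+1}^\gamma\big].$$

With $\delta=\epsilon+1-\lambda^\gamma$, this implies

$$v_k-v_{k+1}\ge\Delta_k:=(1-\lambda)\big(g(v_{k+1})-\delta\big).$$

As $n\to\infty$, we have $\lambda\to1$ and $\delta\to0$. On $[0,1]$, the function $g$ is uniformly continuous and bounded away from zero. So $\Delta_k>0$ for large $n$, and

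$$\int_{v_{k+1}}^{v_k}\frac{dv}{g}\ge\int_{v_{k+1}}^{v_{k+1}+\Delta_k}\frac{dv}{g}=(1-\lambda)(1-o(1)),$$

uniformly in $k$ and in the dispatch. Summing over $k$ and using $v_n\ge\phi$ gives

$$I(\phi)\ge(n-1)(1-\lambda)(1-o(1))=\ln\Lambda-o(1).$$

But $\phi>\phi_\gamma(\Lambda)$ means $I(\phi)<\ln\Lambda$. This is a contradiction for large $n$.

To obtain identical BESSs, replace BESS $k$ by $r_k$ BESSs of unit limit, unit capacity and initial SoC $\tau_k$. The staircase load is unchanged. By Lemma 2, each group moves as one BESS, so the same contradiction applies. The final assertions follow with Theorem 1. ∎

**Remark 2.** Theorem 2 excludes all trajectories satisfying (3), including those computed centrally with the load known in advance. The worst-case factor $1+\ln\Lambda$ can therefore be lowered only by leaving the class of sensitivity 1.

As $\gamma\to\infty$, the limit in Lemma 1(c) is $1+(1+o(1))\ln\gamma/\gamma$. This is the rate at which droop approaches the optimal priority rule of Evans et al. (2017). The price is sensitivity to measurement: a factor $c$ of error in one SoC changes the unsaturated sharing ratios by $c^\gamma$.

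**Remark 3.** Constants of similar shape arise in online selling: $1+\ln\Lambda$ in Zhou et al. (2008), and $\gamma^{\gamma/(\gamma-1)}$ in Huang and Kim (2015). Those problems are different, and their results are not used here.

### 3.4 The unified rate on a given network

The networks in Theorem 2 are large, and their loads reach the total power limit. The next two theorems show that the loss of the unified rate depends on neither feature.

Let $\gamma=1$. Since $\sum_ir_i\min\{1,\rho\tau_i\}=\min_{0\le k\le n}(K_k+\rho M_k)$, the multiplier at the initial state is

$$h(D)=\max_{0\le k<n}\frac{D-K_k}{M_k},\qquad 0\le D\le K_n .$$

This function is convex and increasing, with $h(0)=0$ and $h(K_n)=1/\tau_n$.

**Theorem 3.** *Under Assumption 1, the reserve factor of (2) with $\gamma=1$ on any network is*

$$R=\sum_{k=1}^nh(K_k)\,(\tau_k-\tau_{k+1}). \tag{8}$$

*In particular, $R>1$ unless all initial times-to-go are equal.*

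*Proof.* Denote the sum by $R_0$. Its last term is 1, and all $h(K_k)$ are positive, which gives the final assertion once $R=R_0$ is shown.

*Upper bound.* Let the load be $\phi$-feasible with $\phi R_0<1$. Before the first depletion, put $f=\exp(-\int_0^t\rho)$. From $p_i\le\rho x_i$ we get $x_i\ge f\tau_i$. The multiplier $h(D)/f$ would thus supply at least $D$, so $\rho\le h(D)/f$. Therefore $-\dot f\le h(D)$, and

$$x_i(t)\ge\tau_i\Big(1-\int_0^th(D)\,ds\Big).$$

Add the terms $r_kq_k$ of (4) one at a time, in the order $k=1,\dots,n$. By convexity, the $k$-th term raises $h$ by at most

$$h(K_{k-1}+r_kq_k)-h(K_{k-1})\le q_k\big(h(K_k)-h(K_{k-1})\big).$$

Integration and summation by parts give $\int_0^Th(D)\,dt\le\phi R_0<1$. No BESS empties, and the load is served.

*Lower bound.* Let $\phi R_0>1$ and take the staircase load, for which $\int_0^Th(D)\,dt=\phi R_0$. The function $f=1-\int_0^th(D)\,ds$ reaches zero at some $t^*<T$.

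On $[0,t^*)$, try $p_i=\min\{1,h(D)\tau_i\}$. These loadings serve the load and give $x_i\ge f\tau_i$. Since $h(D)$ is nondecreasing in time, equality holds whenever $h(D)\tau_i\le1$. Hence $p_i=\min\{1,\rho x_i\}$ with $\rho=h(D)/f$, and this is the solution of (2).

Because $h\le1/\tau_n$, we have $x_n=f\tau_n$. BESS $n$ is therefore empty at $t^*$, and the last stage cannot be served in full. ∎

**Theorem 4.** *Let Assumption 1 hold and let $n\ge2$. For any load, let $A$ be the energy delivered by (2) with $\gamma=1$, and let $V$ be the supremum of the energy delivered over all dispatches. Then*

$$A\ge\big(1-(1-1/n)^n\big)V\ge(1-1/e)V.$$

*When the spread is unrestricted, the first constant is sharp for every $n$. For any fixed $\chi\in(0,1]$, it is approached by loads that an ideal dispatcher serves with all loadings at most $\chi$.*

*Proof.* Put $W_i=r_i\tau_i$, $u_i=1-x_i(T)/\tau_i$ and $u_0=0$. For $i>k$, condition (3) makes $x_i/x_k$ nonincreasing. Hence $x_i(t)/\tau_i\le x_k(t)/\tau_k$ for all $t$, and $u_1\le\dots\le u_n$.

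Let $m$ BESSs be nonempty at time $T$. If $m=n$, the law always supplies $\min\{D,K_n\}$, so $A=V$. Assume $m<n$.

For $1\le k\le m$, we claim that

$$\min\{D,K_k\}\le\sum_{i\le k}r_ip_i+M_k\,p_k/\tau_k. \tag{9}$$

If $p_k=1$, the sum equals $K_k$. If $p_k<1$, the load is met and $p_k=\rho x_k$. Then $\sum_{i>k}r_ip_i\le\rho\sum_{i>k}r_ix_i\le M_kp_k/\tau_k$, which proves (9).

Define $A_k=\sum_{i\le k}W_iu_i+M_ku_k$. Any dispatch draws at most $\int_0^T\min\{D,K_k\}\,dt$ from the first $k$ BESSs and at most $M_k$ from the rest. Integrating (9) therefore gives $V\le A_k+M_k$. This also holds for $k=0$.

With $d_k=u_{k+1}-u_k\in[0,1]$, we have $A_{k+1}-A_k=d_kM_k$. Thus

$$V-A_{k+1}\le(1-d_k)(V-A_k),\qquad 0\le k\le m.$$

Now $A_0=0$, $A_{m+1}=A$ and $\sum_{k=0}^md_k=1$. The arithmetic–geometric mean inequality gives

$$V-A\le\Big(1-\frac1{m+1}\Big)^{m+1}V\le\Big(1-\frac1n\Big)^nV .$$

For sharpness, choose $r_k=L^k$ with $L$ large, and choose the energies so that $M_k=(1-1/n)^k$ for $0\le k<n$. In stage $k=1,\dots,n$, apply the load $\chi r_k$ for a time $\tau_k/\chi$. BESS $k$ alone can serve stage $k$, so $V=1$.

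Under (2), the BESSs $i<k$ supply at most the fraction $1/(\chi(L-1))$ of the demand in stage $k$. For $k<n$, consider the BESSs $i\ge k$. While they are nonempty, they all have positive outputs, with sum at most $r_k$. None of them is saturated, so they all lose the same fraction of their initial energy.

In stage $k$ this fraction is at most $W_k/M_{k-1}=1/n$, so they stay nonempty. It tends to $1/n$ as $L\to\infty$. BESS $n$ therefore enters the last stage with energy $W_n/n+o(1)$. The energy not delivered is at least

$$W_n(1-1/n)-o(1)=(1-1/n)^n-o(1).\qquad∎$$

**Remark 4.** The recursion in this proof is the one used for greedy maximization by Nemhauser et al. (1978). The example adapts the triangular instance of Karp et al. (1990). In online matching, $1-1/e$ is attained by water-filling, whose finite-size ratios are given by Feige (2018) and Banerjee et al. (2026). Water-filling equalizes the fractions of initial energy used. Theorem 4 concerns a different rule, which depends only on the present state.

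## 4 Some Worked Cases

All values below are computed from the formulas above. No time-domain simulation is used.

### Case 1. Two identical BESSs

Take unit limits, one-hour capacities and SoCs $0.9$ and $0.3$. Then $h(1)=5/6$ and $h(2)=10/3$, so (8) gives $R=3/2$.

An ideal dispatcher serves a load of 1 for 0.6 h followed by a load of 2 for 0.3 h. Under the unified rate, the first stage leaves SoCs $0.45$ and $0.15$. The second BESS empties halfway through the peak, when the first still has SoC $0.3$. One eighth of the demand is lost.

### Case 2. Seven identical BESSs

With initial SoCs $0.9,0.8,\dots,0.3$, formula (8) gives

$$R=1+\frac5{21}+\frac4{33}+\frac16\approx1.53.$$

The unified rate can thus fail on a load that needs only 66% of each stored energy.

### Case 3. Influence of the exponent

For $\gamma=2$, put $a=\sqrt{\phi-1/4}$. Then

$$I(\phi)=\frac1a\Big(\arctan\frac1{2a}+\arctan\frac{1-2\phi}{2a}\Big).$$

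The worst-case reserve factors $\Gamma_\gamma(\Lambda)$ are as follows.

| Law | $\Lambda=3$ | $\Lambda=9$ | $\Lambda=100$ | $\Lambda\to\infty$ |
|---|---|---|---|---|
| Rated power, $\gamma=0$ | 3 | 9 | 100 | unbounded |
| Unified rate, $\gamma=1$ | 2.10 | 3.20 | 5.61 | unbounded |
| Square law, $\gamma=2$ | 1.77 | 2.25 | 2.86 | 4 |

By Lemma 1(c) and Theorem 2, a reserve of 10% that is valid for every spread requires a sensitivity above 50.

## 5 Conclusions

For lossless discharge with settled controllers and finite power limits, one integral determines the worst-case reserve of every power-law droop controller. No dispatch of the same sensitivity has a better worst case. The unified rate improves the factor $\Lambda$ of sharing by rated power to $1+\ln\Lambda$. It is the last exponent for which the factor is unbounded, and squaring the time-to-go already bounds it by 4. Estimator transients, feeder losses, recharging, and an analogue of (8) for exponents other than 1 are not treated here.

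## References

Banerjee S, Deo-Campo Vuong RN and Kleinberg R (2026) Water-filling is universally minimax optimal. arXiv:2603.26893.

Evans M, Tindemans SH and Angeli D (2017) Robustly maximal utilisation of energy-constrained distributed resources. arXiv:1710.06302.

Evans MP, Tindemans SH and Angeli D (2019) Minimizing unserved energy using heterogeneous storage units. *IEEE Transactions on Power Systems* 34(5): 3647–3656.

Feige U (2018) Tighter bounds for online bipartite matching. arXiv:1812.11774.

Hanser PQ (2026) Resource adequacy with renewables and storage, Part IV: Storage fleets, coupled reservoirs, and fuel security. arXiv:2612.01859.

Huang Z and Kim A (2015) Welfare maximization with production costs: A primal dual approach. In: *Proceedings of SODA*.

Karp RM, Vazirani UV and Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. In: *Proceedings of STOC*.

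Lu X, Sun K, Guerrero JM, Vasquez JC and Huang L (2014) State-of-charge balance using adaptive droop control for distributed energy storage systems in DC microgrid applications. *IEEE Transactions on Industrial Electronics* 61(6): 2804–2815.

Maithripala M and Lin Z (2025) Privacy-preserving distributed control for a networked battery energy storage system. arXiv:2508.19345.

Meng T, Lin Z and Shamash YA (2021) Distributed cooperative control of battery energy storage systems in DC microgrids. *IEEE/CAA Journal of Automatica Sinica* 8(3): 606–616.

Nemhauser GL, Wolsey LA and Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14: 265–294.

Xing L, Mishra Y, Tian YC et al. (2019) Distributed state-of-charge balance control with event-triggered signal transmissions for multiple battery energy storage systems. *IEEE Transactions on Systems, Man, and Cybernetics: Systems* 49(8).

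Zachary S, Tindemans S, Evans M, Cruise J and Angeli D (2020) Scheduling of energy storage. arXiv:2006.16979.

Zhang Y, Liu Z, Wang F and Chen Z (2026a) Distributed secondary frequency control and SoC balance for droop-controlled BESSs with a unified SoC relative variation rate. arXiv:2609.19055.

Zhang Y, Liu Z, Wang F and Chen Z (2026b) Distributed power allocation scheme with prescribed performance and intermittent dynamics for BESSs with discharge rate constraints in microgrids. arXiv:2609.19069.

Zhou Y, Chakrabarty D and Lukose R (2008) Budget constrained bidding in keyword auctions and online knapsack problems. In: *Proceedings of WINE*.
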